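# A Four-Thirds Law for Antithetic Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Antithetic Markov chain sampling (AMCS), due to Neufeld, Bowling and Schuurmans, averages an integrand along two randomly stopped Markov chains. We ask how small its variance can be at a given expected cost, over all kernels and acceptance functions. The answer is governed by the $L^{4/3}$ norm of the integrand, where importance sampling is governed by the $L^2$ norm. For a uniform proposal and a nonnegative integrand, finite variance at finite expected cost is possible exactly when this norm is finite. For peaked integrands we find the least work with its sharp constant, and show that an optimal trajectory contains two points on average. We also show that AMCS halves the Kullback–Leibler exponent in the sample size of importance sampling, and can do no better. A small change to the original threshold rule attains the optimal rate on smooth multimodal peaks. With the original rule, linear kernels miss this rate in every dimension above two.

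## 1 Introduction

Many inference tasks reduce to estimating an integral

$$\mathcal I \doteq \int g(x)\,dx, \qquad g\ge 0,\quad 0<\mathcal I<\infty,$$

where $g$ is, for instance, an unnormalized posterior. Importance sampling averages $g(X)/\pi_0(X)$ over draws from a proposal $\pi_0$. It performs poorly when $g$ is concentrated on narrow modes.

Neufeld, Bowling and Schuurmans [8] designed AMCS for this situation. It extends each draw to a trajectory, and a stopping rule keeps most trajectories short. They compare samplers by *cost-adjusted variance*, the product of variance and expected cost, and give a condition under which the chains pay for themselves. This leaves open how much the best kernels and stopping rules could gain.

In this work we determine that gain. Let $b<\infty$ be the essential supremum of $\pi_0$, and define

$$\rho \doteq \frac{\|g\|_{4/3}^2}{\sqrt b\;\mathcal I^2}.$$

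For a uniform proposal, we show that the least relative variance $V(\delta)$ at expected trajectory length at most $\delta$ satisfies

$$\frac{\rho}{\sqrt\delta}-1\;\le\; V(\delta)\;\le\;\frac{\rho}{\sqrt{\delta-1}}. \tag{1}$$

No regularity of $g$ is required. As $\rho\to\infty$, the least work for relative error $\varepsilon$ is $(2+o(1))\rho/\varepsilon^2$, and this extends to nonuniform proposals.

In terms of the Rényi divergences of $g/\mathcal I$ from a uniform proposal, $\rho=\exp(D_{4/3}/2)$, whereas importance sampling has relative variance $\exp(D_2)-1$. Like the optimal importance density, the samplers that prove Eq. (1) are built from knowledge of $g$. We therefore also give local samplers that reach the same order under a mixing assumption.

**Notation** We write $|S|$ for the volume of $S\subseteq\mathbb R^d$, $\|\cdot\|_r$ for Lebesgue norms, and $\mathbb E[Z;H]$ for $\mathbb E[Z\,\mathbb I\{H\}]$. The integrand vanishes outside $\mathcal X\doteq\{\pi_0>0\}$. When $\pi_0$ is uniform we rescale space so that $|\mathcal X|=1$, which leaves $\rho$ unchanged.

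## 2 Background and Related Work

AMCS is specified by kernels $K_\pm$ and acceptance functions $A_\pm$. These act only through the sub-Markov kernels $Q_\pm(x,dx')\doteq K_\pm(x,dx')A_\pm(x,x')$. From $X_0\sim\pi_0$, two independent chains are run, one with $Q_+$ and one with $Q_-$, each until its first rejection.

**Definition 1.** *A* sampler *is a pair of sub-Markov kernels $Q_\pm$ on $\mathcal X$ whose chains terminate almost surely and which are* jointly symmetric:

$$dx\,Q_+(x,dx')=dx'\,Q_-(x',dx).$$

This is the condition of [8], written so that kernels need not have densities. The kernels may depend on $g$ in any way.

The *trajectory* consists of $X_0$ and the accepted points of both chains. If it has $L$ points, the estimate is

$$Y\doteq\frac1{L\,\pi_0(X_0)}\sum_j g(X_j).$$

Let $v\doteq\mathbb V(Y)$ and $\delta\doteq\mathbb E[L]$, and let $\mathcal I^N$ be the mean of $N$ independent copies of $Y$. We do not charge for rejected points. This strengthens the lower bounds, and the samplers of Sec. 3 stop without evaluating a further point.

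We study two quantities:

- $V(\delta)$, the infimum of $v/\mathcal I^2$ over samplers with $\mathbb E[L]\le\delta$.
- $W(\varepsilon)$, the infimum of the work $N\,\mathbb E[L]$ over samplers and integers $N\ge1$ with $v/N\le\varepsilon^2\mathcal I^2$.

The analysis in [8] shows that AMCS does not increase the variance per draw when $\pi_0$ is locally uniform. Adaptive cluster sampling [11] is an earlier finite-population relative of its threshold rule. Later methods average along deterministic orbits [9, 10, 1]. Their analyses provide variance comparisons and upper bounds, and Cao and Vanden-Eijnden [4] construct zero-variance flows using orbits of infinite duration. We know of no result for these methods that identifies the optimum at a given expected cost.

Antithetic groups of a fixed size are the subject of complete mixability [12]. With a uniform proposal they satisfy $L\,\mathbb E[Y^2]\ge\|g\|_2^2$, so the gains below depend on the length being random.

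For independent draws the limits are known. Chatterjee and Diaconis [5] show that importance sampling needs about $e^D$ samples when the log weight is concentrated, where $D$ is the Kullback–Leibler divergence. Block and Shetty [3] give matching bounds for general estimators based on such draws. Theorem 5 is the counterpart of the first result for AMCS.

## 3 Optimal Antithetic Markov Chains

A flat peak of volume $p$ suggests what to expect. If the trajectories through the peak have length $\ell$, at most a fraction $p\ell$ of the draws can reach it. Each of these draws pays $\ell$, so a constant expected cost allows $\ell\approx p^{-1/2}$. We now make this precise and optimize over all heights of the integrand at once.

### 3.1 Lower Bounds

The first lemma restates the re-rooting symmetry of [8, Lemma 2] and implies that $Y$ is unbiased.

**Lemma 1.** *For every sampler there is a measure $\nu$ on finite sequences $\omega=(x_1,\dots,x_L)$ such that the trajectory and the position $i$ of its starting point have joint law $\pi_0(x_i)\,\nu(d\omega)$. For all $\phi\ge0$,*

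$$\int\sum_{i=1}^L\phi(x_i)\,d\nu=\int_{\mathcal X}\phi(x)\,dx. \tag{2}$$

(The proof is in Appendix A.)

**Lemma 2.** *Suppose $\delta<\infty$, and let $H$ be the event that the trajectory meets a set $S\subseteq\mathcal X$. Then $\mathbb P(H)\le\sqrt{b\,\delta\,|S|}$ and*

$$\Big(\int_S g^{4/3}\Big)^{3/2}\le \mathbb E[Y^2]\,\sqrt{b\,\big(\delta-1+\mathbb P(H)\big)}. \tag{3}$$

(Both bounds come from Hölder's inequality under $\nu$; see Appendix B.)

The obstruction survives if we give up uniform averaging and Markov stopping, and even if the trajectories interact.

**Theorem 1.** *Let $X_{ij}$, for $1\le i\le N$ and $j\in\mathbb Z$, be arbitrarily dependent random points, each with density at most $b$. Let $J_i\ni0$ be random integer intervals with $M\doteq\mathbb E\sum_i\#J_i<\infty$. Let $w_{ij}\ge0$ be random weights such that*

$$\mathbb E\sum_i\sum_{j\in J_i}w_{ij}\phi(X_{ij})=\int\phi$$

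*for every $\phi\ge0$ that vanishes where $g$ does. Then $\hat{\mathcal I}\doteq\sum_i\sum_{j\in J_i}w_{ij}g(X_{ij})$ satisfies*

$$\frac{\mathbb E[\hat{\mathcal I}^2]}{\mathcal I^2}\ge\frac{\rho}{2\sqrt{NM}}\ge\frac{\rho}{2M}.$$

(The proof, in Appendix C, adapts the bound of Lai and Robbins [6] on maxima of dependent variables.)

The theorem covers the orbit estimator of [10] whenever its map preserves volume. It does not cover dissipative maps or annealing, which raise the density of the sampled points.

### 3.2 Variance Analysis

To match these bounds we use *towers*. A tower of height $n$ and width $w$ is a list of disjoint sets $F_1,\dots,F_n$, its floors, each of volume $w$. From $F_i$, the positive chain moves to a uniform point of $F_{i+1}$ and the negative chain to a uniform point of $F_{i-1}$. A chain stops when the required floor does not exist.

Both transition densities equal $1/w$, so joint symmetry holds in the original sense of [8]. Any countable family of disjoint towers therefore defines a sampler, with $L=1$ outside the towers.

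**Lemma 3.** *Let $\pi_0$ be uniform. Suppose that on a set $C$ the integrand takes two values, $s$ and $s+a$, the latter on a fraction $p$ of $C$. For every $z>0$ there are towers in $C$ such that, given $X_0\in C$,*

$$\mathbb E[L-1]\le pz^2,\qquad \mathbb V(Y)\le pa^2/z.$$

(The construction is in Appendix D.)

As in the Skorokhod embedding, every integrable distribution is a mixture of two-point distributions with the same mean. Applying Lemma 3 to each component, with $z$ proportional to $a^{2/3}$, gives the main result.

**Theorem 2.** *Let $\delta>1$. The lower bound in Eq. (1) holds for every bounded proposal, and the upper bound holds for every uniform proposal. In particular, for a uniform proposal, a sampler with finite variance and finite expected cost exists if and only if $g\in L^{4/3}$.*

(The proof is in Appendix E.)

The lower bound is an equality when $g$ is the indicator of a set of volume $1/n$ and $\delta=n$, since one tower then gives zero variance. The upper bound is asymptotically exact for peaked integrands, including under nonuniform proposals.

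**Theorem 3.** *Fix a bounded proposal and constants $c_0,C_0,\varepsilon>0$. Consider any sequence of integrands with $\rho$ finite and tending to infinity, such that $g\le C_0\,\mathcal I\,\pi_0$ on $\{\pi_0<c_0\}$. Then, for each fixed $\delta>1$,*

$$V(\delta)\sim\frac{\rho}{\sqrt{\delta-1}},\qquad W(\varepsilon)\sim\frac{2\rho}{\varepsilon^2}.$$

*Every sequence of samplers that attains this work asymptotically has $\mathbb E[L]\to2$.*

(The proof is in Appendix F.)

The side condition keeps the peaks out of the tails of $\pi_0$, and it is vacuous for a uniform proposal with $c_0\le1$. The last statement says that an optimal sampler spends half of its evaluations on fresh draws and half on chains, whatever the shape of the peaks.

### 3.3 Parameterization

We now turn to local moves, taking $\pi_0$ uniform. Let $B_q$ be a set of volume $q$ on which $g$ is at least as large as anywhere outside it. The threshold rule of [8] stops a chain that tries to leave $B_q$. We let it stay where it is instead.

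> **Algorithm 1** Holding sampler, with parameters $q\in(0,1]$ and $\ell\ge1$
>
> 1. Draw $X_0\sim\pi_0$. If $X_0\notin B_q$, return $g(X_0)$.
> 2. Run two independent chains from $X_0$. Before each step, stop with probability $1/\ell$. Otherwise propose a point from a symmetric kernel. Move there if it lies in $B_q$, and repeat the current point if it does not.
> 3. Return the average of $g$ over the trajectory.

Here $Q_\pm=(1-1/\ell)P$ for a symmetric Markov kernel $P$ on $B_q$, so Definition 1 holds. The procedure is two-level splitting, as in subset simulation [2], in the form of an AMCS sampler. It needs to mix within each mode but not between modes.

**Assumption 1.** *There is $\gamma\in(0,1)$ such that each set $B_q$ in use splits into cells of volume at least $\gamma q$, and $P(x,\cdot)$ dominates $\gamma$ times the uniform law on the cell of $x$.*

If the cells have volume at least $cq$ and diameter at most $Cq^{1/d}$, Gaussian proposals of scale $q^{1/d}$ satisfy the assumption with $\gamma=\gamma(c,C,d)$. Exact draws from $B_q$ always satisfy it.

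**Lemma 4.** *Algorithm 1 has $\delta=1+2q(\ell-1)$. Under Assumption 1, the trajectory average $Y_\phi$ of any $\phi\ge0$ supported on $B_q$ satisfies*

$$\mathbb E[Y_\phi^2]\le\frac1\gamma\Big(\frac{2\|\phi\|_2^2}{\ell}+\frac{\|\phi\|_1^2}{q}\Big),\qquad
\mathbb E[Y_\phi\mid X_0]\le\frac1\gamma\Big(\frac{2\sup\phi}{\ell}+\frac{\|\phi\|_1}{q}\Big)\mathbb I\{X_0\in B_q\}.$$

(The proof is in Appendix G.)

For integrands with many scales we add up one AMCS estimate per scale. For $k\ge0$ let

$$t_k\doteq8^k\|g\|_{4/3},\qquad p_k\doteq|\{g>t_k\}|,\qquad g_k\doteq g\,\mathbb I\{t_k<g\le t_{k+1}\}.$$

The *layered estimator* draws a single $X_0$. For each $k$ with $p_k>0$, it runs Algorithm 1 from $X_0$ with $q=4^kp_k$ and $\ell=4^k$, using independent chains, and averages $g_k$. It returns the sum of these averages and $g(X_0)\mathbb I\{g(X_0)\le t_0\}$.

**Theorem 4.** *Under Assumption 1:*

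*(a) If $g\in L^2$, Algorithm 1 with $q=1/\ell=\mathcal I/\|g\|_2$ has $\delta\le3$ and $\mathbb E[Y^2]\le4\,\mathcal I\,\|g\|_2/\gamma$.*

*(b) If $g\in L^{4/3}$, the layered estimator is unbiased, uses fewer than four evaluations on average, and has relative variance at most $C\rho/\gamma^2$ for an absolute constant $C$.*

Thus one threshold replaces the relative second moment of importance sampling by a multiple of its square root, and layering reaches the order in Eq. (1). The tuning uses norms and level-set volumes of $g$, but not the locations of its modes. We do not count the cost of tuning.

We also obtain the sample size needed for accuracy in probability.

**Theorem 5.** *Let $\pi_0$ be uniform, $\mathcal I=1$, $D\doteq\int g\log g<\infty$, $X\sim g$ and $t>0$.*

*(a) Every sampler with $N\delta\le e^{D/2-t}$ satisfies*

$$\mathbb P(\mathcal I^N\ge\tfrac12)\le e^{-t/2}+2\,\mathbb P(\log g(X)\le D-t).$$

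*(b) Under Assumption 1, Algorithm 1 with $q=1/\ell=e^{-(D+t)/2}$ and $N\ge e^{D/2+t}$ has $\delta\le3$ and*

$$\mathbb E|\mathcal I^N-1|\le2\gamma^{-1/2}e^{-t/4}+2\,\mathbb P(\log g(X)>D+t).$$

(Both theorems are proved in Appendix H, the second with the truncation argument of [5].)

When $\log g(X)$ is concentrated, the cutoff therefore moves from $e^D$ to $e^{D/2}$ evaluations.

## 4 Analytical Evaluation

We evaluate the bounds on standard families of integrands, holding $\varepsilon$ fixed.

### 4.1 Peaked and Singular Integrands

**Multimodal posteriors.** Let $g=e^{-nU}$ on the closed unit cube, with a uniform proposal. Suppose $U$ is smooth and its global minima are finite in number, interior and nondegenerate. Importance sampling has relative variance $v_{IS}\asymp n^{d/2}$. Laplace's method and Theorem 3 give

$$W(\varepsilon)\sim 2\,(27/32)^{d/4}\sqrt{v_{IS}}\,/\varepsilon^2 .$$

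Small level sets consist of one nearly ellipsoidal cell per mode. Assumption 1 therefore holds uniformly in large $n$, and Algorithm 1 attains the optimal order $n^{d/4}$.

**High dimension.** For $\pi_0=\mathcal N(0,I)$ and $g=\mathcal N(\mu,\sigma^2I)$ we have $\rho=(27/(64\sigma^2))^{d/4}$. The lower bound in Eq. (1) implies $W(\varepsilon)\ge\rho/(1+\varepsilon^2)$. If $\sigma^2<27/64$, every sampler therefore needs work exponential in $d$, even with gradient moves. Annealing integrates log-concave functions in polynomial time [7]. This agrees with the experiments in [8], where annealing overtakes AMCS as the dimension grows.

**Singularities.** Let $g(x)=\|x-x_*\|^{-\alpha}$ with $x_*$ in the unit cube. Uniform sampling has finite variance exactly when $\alpha<d/2$. AMCS can have finite variance at finite expected cost exactly when $\alpha<3d/4$, and the layered estimator covers this whole range.

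### 4.2 Linear Kernels

The robot localization experiment of [8] combines threshold acceptance with the linear kernels $K_\pm(x,\cdot)=\mathcal N(x\pm u,s^2I)$. That paper suggests taking $s$ much smaller than $\|u\|$.

**Proposition 1.** *Fix $d\ge3$. Let $\pi_0$ be uniform on the centered ball of unit volume, and let $g$ be the $\mathcal N(0,\sigma^2I)$ density on it, with $\sigma\to0$. Over all linear kernels and thresholds, the least work has order $\sigma^{-d^2/(d+2)}$, and this order is attained with $u=0$. Under the restriction $s\le\|u\|$, it has order $\sigma^{-d^2/(d+1)}$.*

(The proof is in Appendix I.)

| Method | Exponent of $1/\sigma$ in the work | $d=3$ |
|---|---|---|
| Importance sampling | $d$ | 3 |
| Threshold rule, linear kernels with $s\le\lVert u\rVert$ | $d^2/(d+1)$ | 2.25 |
| Threshold rule, all linear kernels | $d^2/(d+2)$ | 1.8 |
| Algorithm 1 | $d/2$ | 1.5 |
| Best possible AMCS | $d/2$ | 1.5 |

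Under the threshold rule, a random walk outperforms chains that drift in opposite directions, because it remains longer in a small set. Holding at the boundary closes the remaining gap.

## 5 Conclusion

The best trade-off between cost and variance in AMCS is set by the $L^{4/3}$ norm of the integrand. On smooth peaks, and in the Kullback–Leibler sample size, this amounts to a quadratic speedup over importance sampling. The limit comes from the fact that jointly symmetric moves cannot concentrate probability, and a simple local rule reaches it. Our bounds do not determine $V(\delta)$ once $\delta$ exceeds $\rho^2$, where a single trajectory can already be accurate.

## Appendix

### A Proof of Lemma 1

Let $r_\pm(x)\doteq1-Q_\pm(x,\mathcal X)$, and start the chains from Lebesgue measure on $\mathcal X$. Trajectories of length $n$ that start in position $i$ have measure

$$r_-(x_1)\,r_+(x_n)\,dx_i\prod_{j=2}^{i}Q_-(x_j,dx_{j-1})\prod_{j=i}^{n-1}Q_+(x_j,dx_{j+1}).$$

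Joint symmetry replaces $dx_i\,Q_-(x_i,dx_{i-1})$ by $dx_{i-1}\,Q_+(x_{i-1},dx_i)$, so this measure does not depend on $i$. Let $\nu$ be its sum over $n$. The chains terminate from almost every point, so the marginal of the starting point is Lebesgue measure. This is Eq. (2). Starting from $\pi_0$ instead multiplies the measure by $\pi_0(x_i)$. ∎

### B Proof of Lemma 2

Put $G\doteq\sum_ig(x_i)$ and $w\doteq\sum_i\pi_0(x_i)$. The trajectory has law $w\,d\nu$, and $w\le bL$ almost everywhere. Hence

$$\int_Hw^2\,d\nu\le b\,\mathbb E[L;H]\le b\,(\delta-1+\mathbb P(H))\le b\delta.$$

Eq. (2) gives $\nu(H)\le|S|$, so Cauchy–Schwarz gives $\mathbb P(H)=\int_Hw\,d\nu\le\sqrt{b\delta|S|}$.

Next, since $\sum_i1/\pi_0(x_i)\ge L^2/w$,

$$\mathbb E[Y^2]=\int\frac{G^2}{L^2}\sum_i\frac1{\pi_0(x_i)}\,d\nu\ge\int\frac{G^2}{w}\,d\nu. \tag{4}$$

By Eq. (2), the inequality $\sum_ig(x_i)^{4/3}\le G^{4/3}$, and Hölder's inequality,

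$$\int_Sg^{4/3}\le\int_HG^{4/3}\,d\nu\le\Big(\int\frac{G^2}w\,d\nu\Big)^{2/3}\Big(\int_Hw^2\,d\nu\Big)^{1/3}.$$

Raising this to the power $3/2$ gives Eq. (3). ∎

### C Proof of Theorem 1

Let $\psi\doteq\min(g,T)^{2/3}$, so that $\int\psi^2<\infty$. Let $\Psi$ be the maximum of $\psi(X_{ij})$ over all $i$ and $j\in J_i$. Such an index satisfies $|j|+1\le\#J_i$. Hence, for any $\lambda>0$,

$$\Psi\le\lambda\sum_i\#J_i+\sum_i\sum_{j\in\mathbb Z}\big(\psi(X_{ij})-\lambda(|j|+1)\big)_+ .$$

For $y\ge0$ we have $\sum_{j\in\mathbb Z}(y-\lambda(|j|+1))_+\le y^2/\lambda$. The density bound therefore gives $\mathbb E\Psi\le\lambda M+Nb\int\psi^2/\lambda$. Optimizing $\lambda$ yields $\mathbb E\Psi\le2(NMb\int\psi^2)^{1/2}$.

Now apply the weighting identity to $\phi=\psi^2\le g\sqrt\psi$:

$$\int\psi^2\le\mathbb E\big[\hat{\mathcal I}\sqrt\Psi\big]\le\big(\mathbb E[\hat{\mathcal I}^2]\,\mathbb E\Psi\big)^{1/2}.$$

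Thus $(\int\psi^2)^{3/2}\le2\sqrt{NMb}\;\mathbb E[\hat{\mathcal I}^2]$. Let $T\to\infty$ and use $N\le M$. ∎

### D Proof of Lemma 3

By an affine change of the values we may take $s=0$ and $a=1$. We measure volumes relative to $C$ and omit towers of width zero.

**Case $z\le1$.** Use no towers. Then $L=1$ and $\mathbb V(Y)\le p\le p/z$.

**Case $z>1$ and $pz\le4/5$.** Write $z=k+r$ with $k=\lfloor z\rfloor$, and set

$$\theta\doteq\frac{(k+1)r}{z}=r+\frac{r(1-r)}z\in[0,1).$$

Let $\ell$ equal $k+1$ with probability $\theta$, and $k$ otherwise. Then $\mathbb E[1/\ell]=1/z$ and $\mathbb E\ell\le z+\frac14\le\frac54z$. Moreover,

$$\mathbb E[\ell(\ell-1)]=k(k-1)+2k\theta\le k^2+2kr-k+\tfrac12\le z^2.$$

Build towers of heights $k$ and $k+1$ with widths $p(1-\theta)$ and $p\theta$. Give each one floor in $\{g=1\}$ and put its other floors in $\{g=0\}$. They fit because $p\,\mathbb E\ell\le1$. Then $\mathbb E[L-1]=p\,\mathbb E[\ell(\ell-1)]\le pz^2$ and $\mathbb E[Y^2]=p\,\mathbb E[1/\ell]=p/z$.

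**Case $z>1$ and $pz>4/5$.** Let $n\doteq\lceil pz^2\rceil$ and $\beta\doteq np-\lfloor np\rfloor$. Partition $C$ into two towers of height $n$ and widths $(1-\beta)/n$ and $\beta/n$. Give them $\lfloor np\rfloor$ and $\lfloor np\rfloor+1$ floors in $\{g=1\}$ respectively, and put the other floors in $\{g=0\}$. Then $L-1\le pz^2$ and

$$\mathbb V(Y)=\frac{\beta(1-\beta)}{n^2}\le\frac1{4p^2z^4}\le\frac pz,$$

because $4(pz)^3\ge1$. ∎

### E Proof of Theorem 2

The lower bound is Eq. (3) with $S=\mathcal X$. It also shows that finite $v$ and $\delta$ force $g\in L^{4/3}$.

For the upper bound, suppose $m\doteq\int g^{4/3}<\infty$. Fix $\eta>0$ and let $\tilde g\doteq\eta\lfloor g/\eta\rfloor$, with mean $\mu$ and level volumes $\lambda_t\doteq|\{\tilde g=t\}|$. Put

$$\Delta\doteq\sum_{t>\mu}(t-\mu)\lambda_t=\sum_{s<\mu}(\mu-s)\lambda_s .$$

For each pair of levels $s<\mu<t$ of positive volume, form a cell $C_{st}$. It takes volume $\lambda_s\lambda_t(t-\mu)/\Delta$ from level $s$ and volume $\lambda_s\lambda_t(\mu-s)/\Delta$ from level $t$. These volumes sum to the volume of each level, so the cells can be chosen to partition $\{\tilde g\ne\mu\}$ up to a null set. On each cell $\tilde g$ has mean $\mu$.

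Let $p_{st}$ be the fraction of $C_{st}$ at level $t$. Since $s\ge0$,

$$\sum_{s,t}|C_{st}|\,p_{st}\,(t-s)^{4/3}\le\sum_t\lambda_t\,t^{4/3}\le m.$$

Apply Lemma 3 to $\tilde g$ in each cell with $z=c\,(t-s)^{2/3}$, where $c\doteq\sqrt{(\delta-1)/m}$. The resulting estimate $\tilde Y$ has conditional mean $\mu$ in every cell and equals $\mu$ outside the cells. Hence

$$\mathbb E[L-1]\le c^2m=\delta-1,\qquad\mathbb V(\tilde Y)\le \frac mc=\frac{m^{3/2}}{\sqrt{\delta-1}}.$$

The same towers applied to $g$ give $|Y-\tilde Y|\le\eta$. Let $\eta\to0$. ∎

### F Proof of Theorem 3

Normalize $\mathcal I=1$, so that $m\doteq\int g^{4/3}=b^{1/3}\rho^{2/3}$. Let $t\doteq\rho^{3/4}$ and $S\doteq\{g>t\}$. Then $|S|\le1/t\to0$ and $\int_{S^c}g^{4/3}\le t^{1/3}=o(m)$.

**Lower bounds.** Lemma 2 gives, uniformly over samplers,

$$v+1\ge\frac{(1-o(1))\,\rho}{\big(\delta-1+\sqrt{b\delta/t}\,\big)^{1/2}} .$$

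This proves the lower bound on $V(\delta)$.

For $W(\varepsilon)$ it suffices to consider samplers with $v\le\varepsilon^2N$ and $N\delta=O(\rho)$. For these, $v+1\ge\rho/\sqrt\delta\to\infty$, so $v\sim v+1$. Since $(\delta-1)/\delta^2=\frac14-(\frac1\delta-\frac12)^2$, we obtain

$$\varepsilon^2N\delta\ge\delta v\ge(1-o(1))\,\rho\,\Big[\tfrac14-\big(\tfrac1\delta-\tfrac12\big)^2+o(1)\Big]^{-1/2}.$$

The right side is at least $(2-o(1))\rho$, and asymptotic equality forces $\delta\to2$.

**Upper bounds.** Fix $\delta>1$ and $\eta\in(0,1)$. The set $F\doteq\{\pi_0>(1-\eta)b\}$ has a fixed positive volume. Define

$$c\doteq(1-\eta)\sqrt{\frac{\delta-1}{bm}},\qquad\ell(x)\doteq\lceil c\,g(x)^{2/3}\rceil\quad(x\in S).$$

Since $ct^{2/3}\asymp\rho^{1/6}\to\infty$, we have $\ell\to\infty$ and $\ell\sim cg^{2/3}$ uniformly on $S$. In particular, eventually $\int_S\ell\le2ct^{-1/3}$, which tends to zero.

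We can therefore make each set $\{x\in S:\ell(x)=k\}$ the first floor of a tower of height $k$, with all other floors disjoint and inside $F\setminus S$. Eventually

$$\mathbb E[L-1]\le b\int_S\ell^2\le(1+o(1))\,bc^2m\le\delta-1.$$

Write $Y=Y'+Y''$ for the contributions of $S$ and $S^c$. Eventually $t>C_0c_0$, so $\pi_0\ge c_0$ on $S$. Thus $\pi_0$ is bounded below on the towers, while off the towers $g/\pi_0\le\max(t/c_0,C_0)$. It follows that $Y''=O(t)$. As $\mathbb EY''\le1$, we get $\mathbb E[Y''^2]=O(t)=o(\rho)$.

Each tower trajectory has exactly one point in $S$. The identity in Eq. (4), together with Eq. (2), gives

$$\mathbb E[Y'^2]\le\int_S\frac{g^2}{\ell^2}\Big(\frac1{c_0}+\frac{\ell}{(1-\eta)b}\Big)\le\frac{(1+o(1))\,m}{(1-\eta)\,b\,c}=\frac{(1+o(1))\,\rho}{(1-\eta)^2\sqrt{\delta-1}}.$$

Minkowski's inequality and $\eta\to0$ prove the upper bound on $V(\delta)$. Taking $\delta=2$ and $N=\lceil v/\varepsilon^2\rceil$ proves the upper bound on $W(\varepsilon)$. ∎

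### G Proof of Lemma 4

Given $X_0\in B_q$, the two chain lengths are independent geometric variables with mean $\ell-1$, independent of the moves. This gives the formula for $\delta$. It also gives $\mathbb P(L=n\mid X_0\in B_q)=n\ell^{-2}(1-1/\ell)^{n-1}$, so $\mathbb E[1/L\mid X_0\in B_q]=1/\ell$.

Let $\Pi$ be the kernel that draws uniformly from the current cell. Then $P=\gamma\Pi+(1-\gamma)R$, where $R$ is a symmetric Markov kernel. In particular, $R$ preserves integrals and contracts $L^2$. Since $\Pi\psi\le\|\psi\|_1/(\gamma q)$ for $\psi\ge0$, induction on $j$ gives

$$P^j\phi\le(1-\gamma)^jR^j\phi+\big(1-(1-\gamma)^j\big)\frac{\|\phi\|_1}{\gamma q}.$$

The unstopped two-sided chain is stationary on $B_q$. Therefore

$$\mathbb E[\phi(X_i)\phi(X_j);X_0\in B_q]\le(1-\gamma)^{|i-j|}\|\phi\|_2^2+\frac{\|\phi\|_1^2}{\gamma q},$$

and, for $x\in B_q$,

$$\mathbb E[\phi(X_j)\mid X_0=x]\le(1-\gamma)^{|j|}\sup\phi+\frac{\|\phi\|_1}{\gamma q}.$$

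Condition on the chain lengths and average over the indices, using $\sum_{j\in\mathbb Z}(1-\gamma)^{|j|}\le2/\gamma$. Taking the expectation of $1/L$ gives both bounds. ∎

### H Proofs of Theorems 4 and 5

Outside $B_q$ we have $g\le\mathcal I/q$. For $\ell=1/q$ and any $0\le\phi\le g$, Lemma 4 therefore gives $\delta\le3$ and

$$\mathbb E[Y_\phi^2]\le\frac2\gamma\Big(q\|\phi\|_2^2+\frac{\mathcal I^2}q\Big). \tag{5}$$

**Theorem 4(a).** Take $\phi=g$ in Eq. (5).

**Theorem 4(b).** Summing a geometric series pointwise gives

$$\sum_{k\ge0}16^kp_k\le\frac{16}{15}\int(g/t_0)^{4/3}=\frac{16}{15}.$$

By Markov's inequality, $q_k\doteq4^kp_k\le4^{-k}$. Hence almost surely only finitely many of the sets $B_{q_k}$ contain $X_0$. Since $q_k\ge p_k$, the set $B_{q_k}$ contains the support of $g_k$ up to a null set. Each layer estimate $Y_k$ is unbiased for $\int g_k$, and the expected cost is at most $1+2\sum_k16^kp_k<4$.

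By Lemma 4,

$$\mathbb E[Y_k^2]\le\frac{192\,t_0^2}\gamma\,16^kp_k,\qquad\mathbb E[Y_k\mid X_0]\le\frac{24\,t_0}\gamma\,2^k\,\mathbb I\{X_0\in B_{q_k}\}.$$

The $Y_k$ are independent given $X_0$, and a finite sum of distinct powers of two is at most twice its largest term. Hence

$$\mathbb E\Big[\Big(\sum_kY_k\Big)^2\Big]\le\sum_k\mathbb E[Y_k^2]+\mathbb E\Big[\Big(\sum_k\mathbb E[Y_k\mid X_0]\Big)^2\Big]\le t_0^2\Big(\frac{192}\gamma+\frac{48^2}{\gamma^2}\Big)\sum_k16^kp_k .$$

The remaining term of the estimator is at most $t_0$, and $t_0^2=\rho\,\mathcal I^2$.

**Theorem 5(a).** Let $S\doteq\{g>e^{D-t}\}$, so that $|S|\le e^{t-D}$. By Lemma 2, some trajectory meets $S$ with probability at most $N\sqrt{\delta|S|}\le e^{-t/2}$. Otherwise $\mathcal I^N$ coincides with the estimate of $\int_{S^c}g$. By Markov's inequality, that estimate reaches $1/2$ with probability at most $2\int_{S^c}g$.

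**Theorem 5(b).** Let $\phi\doteq\min(g,e^{D+t})$, so that $\|\phi\|_2^2\le q^{-2}$. By Eq. (5), the $N$-sample estimate of $\int\phi$ has standard deviation at most $(4/(\gamma qN))^{1/2}\le2\gamma^{-1/2}e^{-t/4}$. The remainder $g-\phi$ adds at most $2\int(g-\phi)\le2\,\mathbb P(\log g(X)>D+t)$ to the mean absolute error. ∎

### I Proof of Proposition 1

Implied constants depend only on $d$ and $\varepsilon$. Since $\mathcal I\to1$, the work of a sampler is comparable to $\delta\,\mathbb E[Y^2]$. Write $\mathbb E_x$ for expectation given $X_0=x$, and $G$ for the sum of $g$ over the trajectory. Lemma 1 gives

$$\mathbb E[Y^2]=\int\frac{G^2}L\,d\nu=\int g(x)\,\mathbb E_x[G/L]\,dx. \tag{6}$$

The threshold set is a centered ball of some radius $R$. Define $\tau(r)\doteq\min(r/\|u\|,\,r^2/s^2)$ and $T(r)\doteq1+\tau(r)$. We use two facts about the unstopped walk.

(i) With probability at least $3/4$, it stays within $r/2$ of its start for $\lfloor\tau(r)/(64d)\rfloor$ steps. The drift contributes at most $r/4$, and Kolmogorov's inequality bounds the noise by $r/4$ with that probability.

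(ii) After $n=\lceil256\,T(R)\rceil$ steps, it lies within $2R$ of its start with probability at most $1/8$. To see this, project onto the direction of $u$, or onto any direction if $u=0$. If $s\sqrt n\ge16R$, bound the Gaussian density. Otherwise $n\|u\|\ge256R$, and Chebyshev's inequality applies.

By (i), and by iterating (ii), we have $\delta\asymp1+R^dT(R)$.

**Lower bounds.** If $R<\sigma$, then $\mathbb E[Y^2]\ge\int_{\|x\|>\sigma}g^2\gtrsim\sigma^{-d}$, which suffices. Suppose $R\ge\sigma$ and $\|x\|\le\sigma/2$. By (i) and (ii), with probability at least $1/2$ we have both $G\gtrsim\sigma^{-d}T(\sigma)$ and $L\lesssim T(R)$. Eq. (6) then gives

$$\delta\,\mathbb E[Y^2]\gtrsim\sigma^{-d}\Big(\frac{T(\sigma)}{T(R)}+R^d\Big).$$

We always have $T(\sigma)/T(R)\gtrsim(\sigma/R)^k$ with $k=2$. If $s\le\|u\|$, then $T(r)\asymp1+r/\|u\|$, and the same holds with $k=1$. Minimizing over $R$ gives the lower bound $\sigma^{-d^2/(d+k)}$.

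**Upper bounds.** Take $R=\sigma^{k/(d+k)}$. Use $(\|u\|,s)=(\sigma,0)$ for $k=1$ and $(\|u\|,s)=(0,\sigma)$ for $k=2$. Then $T(R)\asymp R^{-d}$ and $\delta\asymp1$. Points with $\|x\|>R/2$ contribute $o(1)$ to Eq. (6), by the Gaussian tail bound. For $\|x\|\le R/2$ we claim that

$$\mathbb E_x[G^2]\lesssim\sigma^{-2d},\qquad\mathbb E_x[L^{-2}]\lesssim T(R)^{-2}.$$

For $k=1$ both bounds hold pathwise, since the trajectory consists of points spaced $\sigma$ apart on a chord of length at least $R$.

For $k=2$, the unstopped walk satisfies, from every starting point,

$$\mathbb E_x\sum_{j\ge0}g(X_j)\le A\doteq\sum_{j\ge0}\big(2\pi\sigma^2(1+j)\big)^{-d/2}\lesssim\sigma^{-d},$$

because $d\ge3$. The Markov property bounds the second moment of this sum by $2A^2$, so $\mathbb E_x[G^2]\le8A^2$. Doob's inequality for sixth moments gives $\mathbb P_x(L\le y)\lesssim(y/T(R))^3$. Hence

$$\mathbb E_x[L^{-2}]=\int_0^\infty2y^{-3}\,\mathbb P_x(L\le y)\,dy\lesssim T(R)^{-2}.$$

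Cauchy–Schwarz in Eq. (6) now gives $\mathbb E[Y^2]\lesssim\sigma^{-d}R^d=\sigma^{-d^2/(d+k)}$. ∎
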